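# THE CONVEX COST INTEGER DUAL NETWORK FLOW PROBLEM NEEDS Θ(m log U) FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex cost integer dual network flow problem asks for n integer node potentials that minimize a sum of m convex functions of the potentials and their differences. Each variable ranges over an interval of length at most U, and the functions are available only through evaluations. Ahuja, Hochbaum and Orlin solved the problem in O(nm log(n²/m) log(nU)) time, and their analysis allows on the order of nm log(nU) evaluations. We show that O(m log U) evaluations suffice, which is the order needed to minimize the m functions separately. For arbitrary real-valued costs, we attain this bound deterministically with a polynomial, though larger, number of arithmetic operations. For integer-valued costs of magnitude at most C, we attain the same bound, independent of C, with O(log(mUC)) linear minimum cost flow computations. With a recent flow algorithm of Wice, the expected running time is then $m\log^{O(1)}(mUC)$. Finally, we prove that on every loopless network some instances require Ω(m log U) evaluations, even of a randomized algorithm.

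## 1. INTRODUCTION

The subject of this paper is the integer program

$$\text{Minimize } \sum_{(i,j)\in Q}\bar F_{ij}(w_{ij})+\sum_{i\in P}\bar B_i(\mu_i) \tag{1a}$$

subject to

$$\mu_i-\mu_j\le w_{ij},\qquad l_{ij}\le w_{ij}\le u_{ij}\qquad\text{for all }(i,j)\in Q, \tag{1b}$$

$$l_i\le\mu_i\le u_i\quad\text{for all } i\in P,\qquad w\text{ and }\mu\text{ integer}. \tag{1c}$$

Here (P, Q) is a directed network without loops, the bounds are integers, and all cost functions are convex. We write n = |P| for the number of nodes and m = |P| + |Q| for the number of cost functions. The integer U ≥ 2 bounds the length of every range in (1b) and (1c).

Ahuja, Hochbaum and Orlin [2003] named (1) the *convex cost integer dual network flow problem*. They solved it in O(nm log(n²/m) log(nU)) time, stated here for the usual case |Q| ≥ n. We keep their model of access to the costs, but we count evaluations separately from other work.

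**Assumption 1.** *An oracle returns the value of one cost function at one integer point. Each call is an evaluation. The values are arbitrary real numbers.*

Our faster algorithm needs one more assumption.

**Assumption 2 (Section 5 only).** *All values are integers of magnitude at most a known number C ≥ 1.*

Evaluations dominate the work when a cost is an expectation, a simulation output, or the value of another optimization problem. Binary search minimizes m unrelated functions with O(m log U) evaluations. We show that coupling the functions through a network costs only a constant factor more. Our results are:

(1) Under Assumption 1, a deterministic algorithm solves (1) exactly with O(m log U) evaluations and a number of arithmetic operations polynomial in m and log U (Theorem 1, Section 4).

(2) Under Assumptions 1 and 2, O(m log U) evaluations and O(log(mUC)) linear minimum cost flow computations suffice. The total expected time is $m\log^{O(1)}(mUC)$, and a deterministic version takes $m^{1+o(1)}\log^{O(1)}(UC)$ time (Theorem 2, Section 5).

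(3) On every network (P, Q), every algorithm that is correct with probability at least 2/3 needs Ω(m log U) expected evaluations on some instance. The hard instances have integer values of O(log m log U) bits (Theorem 3, Section 6).

Thus the number of evaluations is determined up to a constant factor for each network. When log U and log C are polylogarithmic in m, one algorithm is both optimal in evaluations and nearly linear in time. For unrestricted real values we improve only the number of evaluations. Our bound on the other operations is then worse than that of Ahuja, Hochbaum and Orlin.

The obstacle to running m binary searches at once is that a local computation rarely shows in which direction a particular variable should move. It yields only an inequality for a sum over all arcs. We therefore give each arc a search that tolerates misleading answers. The inequalities then bound the total length of all the searches.

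We next review earlier work. Hochbaum and Shanthikumar [1990] and Ahuja, Hochbaum and Orlin [2004] solve O(log U) linearized problems, with at least on the order of n grid points per function in each. Karzanov and McCormick [1997] use canceling methods and obtain O(nm log n log(nU)) time. Kolmogorov and Shioura [2009] use O(U) or O(n log U) minimum cuts, each requiring O(m) evaluations. For real values, the best published bound on evaluations that we know is O(m min{U, n log U}). Hochbaum [1994] showed that dependence on log U is unavoidable in separable convex minimization. The node costs alone force Ω(n log U) evaluations. Our lower bound replaces n by m, although there are only n potentials to find.

Chen et al. [2022] solve convex flow problems to high accuracy in almost-linear time, given self-concordant barriers for the costs. The closest result on oracle calls is that of Dong et al. [2022]. They minimize a sum of m low-dimensional convex functions with a number of subgradient calls that is nearly linear in m and logarithmic in the inverse accuracy. For exact solution of (1), their count grows with log C and gives no bound for real values. Like them, we localize each term separately and query only the terms that need it.

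Several of our tools are familiar. The search on each arc uses exponential weights on an interval, as in the probabilistic bisection of Horstein [1963] and in Hazan, Agarwal and Kale [2007]. Section 5 averages iterates in the manner of Nesterov [2005]. It also solves coarse models of the objective repeatedly, as do Adil et al. [2019] and Axiotis et al. [2021]. Its near-linear running time rests on the recent preprint of Wice [2026]. None of our bounds on evaluations depends on that preprint.

## 2. TRANSFORMATION TO A TENSION PROBLEM

Add a node 0 with $\mu_0=0$, and regard $\bar B_i$ as the cost of an arc (i, 0). Together with Q, this gives a set A of m arcs.

For (i, j) ∈ Q, find a minimizer α of $\bar F_{ij}$ by binary search. Given $d=\mu_i-\mu_j$, the best choice of $w_{ij}$ is max{d, α}. The cost of the arc is therefore a convex function of d on the interval $[\,l_i-u_j,\ \min\{u_{ij},u_i-l_j\}\,]$. If this interval is empty, (1) is infeasible. This step takes O(m log U) evaluations.

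Every arc e = (i, j) now has a convex cost on an interval of length at most 2U. Let $l_e$ be its left end, and put $w_e=\mu_i-\mu_j-l_e$. As μ ranges over real vectors with $\mu_0=0$, the vector w ranges over an affine space L. Every circulation ξ satisfies

$$\sum_{e\in A}\xi_e(w_e-w'_e)=0\qquad\text{for all }w,w'\in L. \tag{2}$$

We use the following standard duality (see Rockafellar [1984]).

**Property 1.** *Let each $\varphi_e$ be piecewise linear and convex on a bounded closed interval, and +∞ elsewhere. One minimum cost flow computation, with O(1) arcs per breakpoint, decides whether $\sum_e\varphi_e(w_e)$ is finite somewhere on L. If so, it finds a minimizer $\hat w\in L$ and a circulation ξ such that $\xi_e$ is a subgradient of $\varphi_e$ at $\hat w_e$ for every e. If all breakpoints are multiples of 1/p for an integer p, then $\hat w$ can be chosen to have this property too. The same relation holds between the slopes and ξ.*

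The ends of the interval count as breakpoints. The flow problem minimizes $\sum_e(\varphi_e^*(\xi_e)+l_e\xi_e)$ over circulations, where $\varphi_e^*$ is the convex conjugate. In the feasible case, a basic optimal flow is bounded by the sum of the absolute slopes of the $\varphi_e$. Hence any larger finite bound may be imposed on the flows. We call this computation a *linearized problem*.

A linearized problem with zero costs tests the feasibility of (1) and supplies a feasible integer point. From now on we suppose that (1) is feasible.

It is convenient to give all arcs the same range. Round 2U up to a power of two and call the result U again. Let $M_e$ be the larger absolute value of the first and last slopes of arc e, or zero if its interval is a single point. Extend each cost to the right, up to $w_e=U$, with slope $M=1+U\sum_eM_e$.

The extended costs are convex. An integer point that uses an extension costs more than every originally feasible point. Under Assumption 2, the bound C grows by a factor polynomial in mU, and we keep the name C.

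Call the resulting functions $F_e$. Make them linear between consecutive integers and +∞ outside [0, U]. We obtain the problem

$$\text{Minimize } f(w)=\sum_{e\in A}F_e(w_e)\quad\text{subject to } w\in L. \tag{3}$$

By Property 1, it has an integer optimal solution. Any such solution solves (1). For the analysis we fix one and call it $w^*$.

## 3. WINDOWS AND THEIR PROPERTIES

This section concerns a single arc, so we omit the subscript e. The arc keeps a convex piecewise linear function H on [0, U], called its *ledger*. Initially H = 0.

The history of the arc is divided into *epochs*. At the start of an epoch, consider the probability density on [0, U] proportional to $e^{-H(w)}$. Let $b=\mathbb E\,w$ and $\rho=\mathbb E|w-b|$. We choose an integer c ∈ [0, U] and a power of two σ ≥ 1 such that

$$|c-b|\le 3\sigma/4,\qquad \rho\le100\sigma,\qquad\text{and}\quad \rho\ge30\sigma\ \text{ if }\sigma>1. \tag{4}$$

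The interval W = [c − σ, c + σ] is the *window* for this epoch. It is *wide* if σ > 1 and *narrow* if σ = 1.

We write $t^+=\max\{t,0\}$. Since $\mathbb E(w-b)^+=\mathbb E(b-w)^+=\rho/2$, both b and U − b are at least ρ/2. Hence a wide window satisfies [c − 14σ, c + 14σ] ⊆ [0, U].

**Lemma 1.** *A pair (c, σ) satisfying (4) can be found with a number of operations polynomial in log U and in the number of pieces of H.*

**Proof.** Round H − min H down to multiples of a small constant γ. This changes the density by a factor 1 ± O(γ), so it changes b and ρ by O(γρ).

By convexity, for t ≥ 1 the interval {H ≤ min H + t} is at most t times as long as {H ≤ min H + 1}. The probability outside it is therefore $O(te^{-t})$. Discard this part for a suitable t = O(log U). What remains is a step function with O(log U) steps, whose heights are needed only to constant relative accuracy.

We thus obtain estimates $\tilde b$ and $\tilde\rho$ with errors at most (1 + ρ)/1000. Let c be an integer nearest to $\tilde b$. Let σ be the largest power of two with $32\sigma\le\tilde\rho$, or 1 if $\tilde\rho<32$. These choices satisfy (4). ♦

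During an epoch the window stays fixed and the arc receives *charges*. A charge is a nonnegative combination of the four convex functions

$$g_1(w)=1+\frac{w-c}{\sigma},\qquad g_2(w)=1+\frac{c-w}{\sigma},$$

$$g_3(w)=\frac{(w-c)^+}{\sigma}-14,\qquad g_4(w)=\frac{(c-w)^+}{\sigma}-14.$$

The functions $g_3$ and $g_4$ may be used only when the window is wide. The *size* of a charge is the sum of its coefficients.

Each charge is added to H. The epoch closes when the sizes of its charges total at least ε, a small rational constant. Our algorithms never let this total exceed 3ε.

**Lemma 2.** *The following statements hold if ε is a sufficiently small absolute constant.*

*(a) If Θ is the total size of all charges received so far, then*

$$H(w)\ge\Theta/16-\ln U-3\qquad\text{for every }w\in[0,U].$$

*(b) Consecutive windows (c, σ) and (c′, σ′) satisfy σ/4 ≤ σ′ ≤ 4σ and |c′ − c| ≤ 5σ.*

**Proof.** Let g be the sum of the charges in one epoch, closed or not, and let θ ≤ 3ε be its size. Expectations refer to the density at the start of that epoch.

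By (4), $\mathbb Eg_1$ and $\mathbb Eg_2$ are at least 1/4. For a wide window, $\mathbb Eg_3$ and $\mathbb Eg_4$ are at least 15 − 3/4 − 14 = 1/4. Thus $\mathbb Eg\ge\theta/4$.

Put Y = 15 + |w − b|/σ, so that |g| ≤ θY. The density is log-concave. The lemma of Borell [1974] therefore gives $\mathbb E\,e^{\lambda|w-b|/\rho}\le2$ for an absolute constant λ > 0. Since ρ ≤ 100σ, we have $\mathbb E[Y^2e^{3\varepsilon Y}]=O(1)$ for all small ε. Using $e^{-g}\le1-g+g^2e^{|g|}$, we obtain

$$Z=\mathbb E\,e^{-g}\le1-\theta/4+O(\theta^2)\le e^{-\theta/8}.$$

Multiplying over all epochs gives $\int_0^Ue^{-H}\le Ue^{-\Theta/8}$.

Each $g_i$ is 1-Lipschitz, so H is Θ-Lipschitz. Integrating over an interval of length 1/(1 + Θ) next to w gives $\int_0^Ue^{-H}\ge e^{-H(w)-1}/(1+\Theta)$. Part (a) follows because ln(1 + Θ) ≤ Θ/16 + 2.

For (b), the ratio of the new density to the old one is $e^{-g}/Z$. The same moment bound gives |Z − 1| = O(θ) and $\mathbb E[\,Y\,|e^{-g}/Z-1|\,]=O(\theta)$. Hence b and ρ change by O(θσ), which is at most σ for small ε. Applying (4) to both windows proves (b). ♦

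By part (a), the total size of all charges is O(m log U) as long as $\sum_eH_e(w^*_e)=O(m\log U)$. Both of our algorithms maintain such a bound without knowing $w^*$.

## 4. WINDOW ALGORITHM FOR REAL-VALUED COSTS

Whenever an arc opens a window, we evaluate F at those of the five points c, c ± σ, c ± 2σ that lie in [0, U]. The algorithm of this section makes no other evaluations. Let $\mathcal B$ be the box $\prod_e(W_e\cap[0,U])$. There are two cases.

**Lemma 3.** *If $\mathcal B\cap L=\emptyset$, we can find charges $g_e$, not all zero, with $\sum_eg_e(w_e^*)\le0$.*

**Proof.** The difference constraints that define $\mathcal B\cap L$ have a negative cycle. It gives a circulation s such that s·w < s·v for all w ∈ L and $v\in\mathcal B$. Let v minimize s·v over $\mathcal B$. Then $\sum_es_e(w^*_e-v_e)<0$.

Suppose that $s_e>0$. If $v_e=c-\sigma$, the term of arc e equals $s_e\sigma g_1(w_e^*)$, and we charge $s_e\sigma g_1$. Otherwise $v_e=0$, the term is nonnegative, and we charge nothing. The case $s_e<0$ is symmetric and uses $g_2$. The charges have a negative sum at $w^*$, so they are not all zero. ♦

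If $\mathcal B$ meets L, we solve a linearized problem on $\mathcal B$. For a narrow window, φ is F itself on W. For a wide window, φ is the chord of F over W. Let $\hat w$ and ξ be as in Property 1, with $\hat w$ integer.

**Lemma 4.** *For each arc we can find a charge g such that*

$$F(w)-F(\hat w)-\xi(w-\hat w)\ge g(w)\qquad\text{for all }w\in[0,U]. \tag{5}$$

**Proof.** Suppose first that the window is narrow. The point $\hat w$ minimizes F(w) − ξw over W. Let s be the subgradient of this function at $\hat w$ that has least absolute value. The evaluated points determine s.

If s > 0 then $\hat w=c-\sigma$, and if s < 0 then $\hat w=c+\sigma$. Thus $s(w-\hat w)$ is a nonnegative multiple of $g_1$ or $g_2$, and it satisfies (5).

Now suppose that the window is wide. Let G interpolate F at c ± σ and c ± 2σ and continue linearly beyond these points. Let $t^-\le t^0\le t^+$ be its three slopes. Put $a_3=\sigma(t^+-t^0)$ and $a_4=\sigma(t^0-t^-)$.

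A convex function lies above each of its chords outside the interval of that chord. Hence F ≥ G outside [c − 2σ, c + 2σ]. Every point inside this interval is within σ of an adjacent chord's interval, so $F\ge G-a_3-a_4$ there. Also $F(\hat w)\le G(\hat w)$.

With $s=t^0-\xi$, the left side of (5) is therefore at least

$$s(w-\hat w)+a_3\Big(\frac{(w-c-\sigma)^+}{\sigma}-1\Big)+a_4\Big(\frac{(c-\sigma-w)^+}{\sigma}-1\Big).$$

As before, the first term is a nonnegative multiple of $g_1$ or $g_2$. The other two terms are at least $a_3g_3(w)+a_4g_4(w)$. ♦

Summing (5) and using (2) gives $f(w^*)-f(\hat w)\ge\sum_eg_e(w_e^*)$. So the charges again have a nonpositive sum at $w^*$. If they are all zero, $\hat w$ is optimal.

```
algorithm window;
begin
    open a window for every arc;
    repeat
        if the box of windows misses L then take the charges of Lemma 3
        else begin
            solve the linearized problem and take the charges of Lemma 4;
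            if all charges are zero then return ŵ;
        end;
        multiply all charges by the largest common factor for which
            no epoch would exceed total size ε;
        add the charges to the ledgers;
        open a new window for every arc whose epoch has closed;
    forever;
end;
```

**Theorem 1.** *For arbitrary real-valued convex costs, the window algorithm solves (1) with O(m log U) evaluations. It is deterministic, solves O(m log U) linear minimum cost flow problems, and uses a number of arithmetic operations polynomial in m and log U.*

**Proof.** The inequality $\sum_eH_e(w_e^*)\le0$ holds throughout. By Lemma 2(a), $\sum_e\Theta_e\le16m(\ln U+3)$. Every closed epoch has size ε, so there are O(m log U) epochs. Each costs at most five evaluations.

Every iteration except the last closes an epoch. The algorithm therefore stops after O(m log U) iterations, and it returns an integer optimal solution. Each iteration takes polynomially many operations, by Lemma 1 and the strongly polynomial flow algorithm of Orlin [1993]. ♦

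## 5. SCALING ALGORITHM FOR INTEGER-VALUED COSTS

The window algorithm may close only one epoch per flow computation. Under Assumption 2, we now advance all arcs together. Each round increases a weight δ on the objective by the factor 4/3. A solution may leave a window at a small penalty, so we also need a model of F away from the window.

In this section, a *scale* is a power of two between 1 and U. A point x is *resolved to scale r* if, for every scale r′ ≥ r, we have evaluated F at all multiples of r′ in [0, U] within distance 4r′ of x. In particular, 0 and U have then been evaluated. All values are stored, and no point is evaluated twice.

Let G be the linear interpolant of all evaluated points, with G = +∞ outside [0, U]. It is convex, and G ≥ F.

For x ∈ [0, U] and a scale r ≥ 2, put j = r⌊x/r⌋ and

$$E(x,r)=F(j-3r)-F(j-2r)-F(j+3r)+F(j+4r).$$

These four points lie within 4r of x. We set E(x, r) = ∞ if one of them is outside [0, U]. We also set E(x, 1) = 0.

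**Lemma 5.** *If x ∈ [0, U] is resolved to scale r, then for every w ∈ [0, U],*

$$2G\big((x+w)/2\big)\le F(x)+F(w)+2E(x,r).$$

**Proof.** We first show that G ≤ F + E(x, r) on [x − 2r, x + 2r]. This is clear if r = 1 or E(x, r) = ∞. Otherwise E(x, r) is the sum of the nonnegative second differences F(a − r) − 2F(a) + F(a + r) over a = j − 2r, j − r, …, j + 3r. On a cell [a, a + r] of [j − 2r, j + 3r], the function F lies above the extension of the chord of the preceding cell. So G − F is at most the second difference at a, which proves the claim.

If |w − x| < 2r, the lemma now follows from the convexity of G.

Otherwise choose a scale r′ ≥ r with 2r′ ≤ |w − x| < 4r′. Some multiple y of r′ lies between (x + w)/2 and w, and it has been evaluated. Write y = x + τ(w − x) with 1/2 ≤ τ ≤ 1. Then G(y) = F(y) ≤ (1 − τ)G(x) + τF(w). By convexity,

$$2G\big((x+w)/2\big)\le2G(x)+\frac{G(y)-G(x)}{\tau}\le G(x)+F(w).$$

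Since G(x) ≤ F(x) + E(x, r), the proof is complete. ♦

The algorithm maintains a feasible point x of (3), which may be fractional. In each round it solves the linearized problem with

$$\varphi(w)=2\delta\,G\big((x+w)/2\big)+R(w),\qquad R(w)=\varepsilon\,\frac{\operatorname{dist}(w,W)}{\sigma}. \tag{6}$$

This problem is feasible, since φ is finite at w = x. The rational constant η ∈ (0, ε] and the number T of rounds are fixed below.

```
algorithm scaling;
begin
    let x be a feasible integer point; δ := 1/(mC);
    open a window for every arc;
    for T rounds do
    begin
        for every arc do
        begin
            resolve every point of [c − 2σ, c + 2σ] to scale σ;
            for r := U, U/2, ..., 1 resolve x to scale r,
                stopping at the first r with δE(x, r) ≤ η;
        end;
        solve the linearized problem (6), obtaining ŵ and ξ;
        add the charges of Lemma 6 to the ledgers;
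        x := (3x + ŵ)/4; δ := 4δ/3;
        open a new window for every arc whose epoch has closed;
    end;
    return an integer minimizer of f on L with ⌊x⌋ ≤ w ≤ ⌈x⌉;
end;
```

Fix an arc and a round. Let r be the scale at which the scan stops. Put

$$z=\frac{x+\hat w}{2},\qquad x'=\frac{x+z}{2},\qquad J=F(x)+F(z)-2F(x')\ge0.$$

Since $\varphi(\hat w)$ is finite, z lies in [0, U]. Thus the next iterate x′ is feasible.

We call the round *regular* for this arc if |x − c| ≤ 2σ and $\hat w\in W$. Let χ = 0 in a regular round and χ = 1 otherwise.

**Lemma 6.** *We can find a charge g of size at most 2ε such that, for all w ∈ [0, U],*

$$\delta\,[F(w)+3F(x)-4F(x')]-\xi(w-\hat w)\ \ge\ g(w)+R(\hat w)+2\delta J-2\eta\chi. \tag{7}$$

*Its size is at least ε if $\hat w\notin W$. Its size is at least η/2 if the round is regular and r < σ.*

**Proof.** Let h(w) = 2δG((x + w)/2) − ξw. The point $\hat w$ minimizes h + R. So h has a subgradient s at $\hat w$ such that −s is a subgradient of R there. The form of R gives

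$$s(w-\hat w)=g^0(w)+R(\hat w),$$

where $g^0=|s|\sigma g_1$ if s ≥ 0 and $g^0=|s|\sigma g_2$ otherwise. Moreover |s|σ ≤ ε, with equality if $\hat w\notin W$.

Put $D(w)=h(w)-h(\hat w)-s(w-\hat w)\ge0$. Let $E_0$ be the least value of E(x, ·) over the scales to which x is resolved. Then $\delta E_0\le\eta$.

By Lemma 5, $\delta[F(x)+F(w)]-\xi w\ge h(w)-2\delta E_0$. Also $h(\hat w)\ge2\delta F(z)-\xi\hat w$, and F(z) = 2F(x′) − F(x) + J. The left side of (7) is therefore at least

$$g^0(w)+R(\hat w)+2\delta J+D(w)-2\delta E_0.$$

There are three cases.

**Case 1:** *The round is not regular.* Take $g=g^0$ and use $\delta E_0\le\eta$.

**Case 2:** *The round is regular and σ = 1.* Then x is resolved to scale 1, so $E_0=0$. Take $g=g^0$.

**Case 3:** *The round is regular and σ > 1.* Put a = min{η, δE(x, σ)}/2. Since x is resolved to scale σ, we have $2\delta E_0\le4a$.

At w = c + 10σ, the midpoint (x + w)/2 is at least x + 4σ. At w = c − 10σ, it is at most x − 4σ. The two chords that define E(x, σ) join evaluated points and lie between these midpoints. Hence the right slope of h at c + 10σ exceeds its left slope at c − 10σ by at least δE(x, σ)/σ ≥ 2a/σ.

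The number s lies between these slopes, so it differs from one of them by at least a/σ. If that is the right slope, then

$$D(w)\ge\frac a\sigma\,(w-c-10\sigma)^+\ge a\,g_3(w)+4a,$$

and we take $g=g^0+ag_3$. Otherwise we take $g=g^0+ag_4$, by symmetry.

Finally, if r < σ, the scan did not stop at scale σ. Then δE(x, σ) > η and a = η/2. ♦

For one arc, let Θ be the total size of its charges. Let Ξ be the sum of $R(\hat w)$ over all rounds, and let Γ be the sum of δJ. Let I be the number of rounds that are not regular.

**Lemma 7.** *There is an absolute integer constant K ≥ 1, independent of η, such that I ≤ K(ln U + (Θ + Ξ)/ε).*

**Proof.** By Lemma 6, at most Θ/ε rounds have $\hat w\notin W$. It remains to count the rounds in which d = dist(x, W)/σ exceeds 1.

Consider the nonnegative quantity ln(1 + d), which is initially at most ln(1 + U). The update of x replaces d by at most $3d/4+R(\hat w)/(4\varepsilon)$. So it replaces ln(1 + d) by at most

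$$\ln(1+3d/4)+R(\hat w)/\varepsilon.$$

The first term never exceeds ln(1 + d). When d > 1, it is smaller by at least ln(8/7).

By Lemma 2(b), a change of window multiplies 1 + d by at most 25. There are at most Θ/ε such changes. Comparing the total decrease with the total increase proves the lemma. ♦

We now fix η = ε/(64K).

**Lemma 8.** *After any number of rounds, the current x and δ satisfy*

$$\delta\,[f(x)-f(w^*)]+\sum_{e\in A}(\Theta_e+\Xi_e+\Gamma_e+I_e)=O(m\log U).$$

**Proof.** Write $\Delta(x)=f(x)-f(w^*)\ge0$. Put $w=w_e^*$ in (7) and sum over the arcs. By (2), the left side becomes

$$3\delta\Delta(x)-4\delta\Delta(x')=3\delta\Delta(x)-3\delta'\Delta(x'),\qquad \delta'=4\delta/3.$$

These terms telescope over the rounds. Initially δΔ(x) ≤ 2. Hence

$$3\delta\Delta(x)+\sum_e\big[H_e(w_e^*)+\Xi_e+2\Gamma_e-2\eta I_e\big]\le6.$$

Lemma 2(a) gives $H_e(w_e^*)\ge\Theta_e/16-\ln U-3$. Lemma 7 gives $2\eta I_e\le\ln U+(\Theta_e+\Xi_e)/32$. Substituting these inequalities bounds every term in the lemma except $\sum_eI_e$. Lemma 7 then bounds that sum as well. ♦

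It remains to bound the evaluations by the quantities in Lemma 8. We first show that the stopping scale can drop sharply only when δJ is large.

**Lemma 9.** *Let r and r′ be the stopping scales in two consecutive rounds, and let δ and J belong to the first. Put t = max{r, |x′ − x|}. Then t/r′ = O(1 + δJ).*

**Proof.** The claim is clear if t = 1, so let t > 1. Put S(y) = F(x′ − y) + F(x′ + y) − 2F(x′). This function is convex and S(0) = 0.

If t = |x′ − x|, then S(t) = J. Otherwise t = r ≥ 2, and x′ ± r lie in [j − 2r, j + 3r]. Comparing slopes then gives S(t) ≤ E(x, r) ≤ η/δ. In both cases δS(t) ≤ η + δJ.

Let y be a scale with 4y ≤ t. Subtracting a supporting line at x′ from F changes neither E nor S. It makes F nonnegative and zero at x′, which shows that E(x′, y) ≤ S(4y). Therefore

$$\delta'E(x',y)\le\frac43\cdot\frac{4y}{t}\,(\eta+\delta J).$$

The right side is at most η when y ≤ 3ηt/(16(η + δJ)). Every such scale passes the test in the next round, and r′ is the largest scale that passes. Since also r′ ≥ 1 and η is a constant, the lemma follows. ♦

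**Lemma 10.** *The number of evaluations on one arc is O(log U + Θ + I + Γ).*

**Proof.** For each scale y, let $X_y$ be the union of

- the intervals [c − 2σ, c + 2σ] of all windows so far with σ ≤ y, and
- all iterates so far whose stopping scale is at most y.

Every evaluated point is a multiple of some scale y and lies within 4y of $X_y$. Let $\lambda_y$ be the length of the set of real numbers within 5y of $X_y$. The number of evaluations is then at most $\nu=\sum_y\lambda_y/y$. After the first round's evaluations, ν = O(log U).

*A new window.* Let σ belong to the old window. By Lemma 2(b), $\lambda_y$ grows by O(σ) for y ≥ σ/4 and does not change for smaller y. So ν grows by O(1). This happens at most Θ/ε times.

*A new iterate x′.* We use the notation of Lemma 9. For y ≥ t, the previous iterate belongs to $X_y$, so $\lambda_y$ grows by at most t. For r′ ≤ y < t, it grows by at most 10y. For y < r′, it does not change. By Lemma 9, ν grows by O(1 + δJ).

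In a regular round whose stopping scale is at least σ, the iterate adds nothing, because it already belongs to the relevant sets $X_y$. By Lemma 6, there are at most I + 2Θ/η other rounds. Summing the increases proves the lemma. The final rounding step adds at most two evaluations. ♦

For the running time we use the following results. Consider a minimum cost flow problem with N nodes and arcs in total and integer data of magnitude at most V ≥ 2.

- Wice [2026, Theorem 2.1] gives a Las Vegas algorithm that finds an integer optimal flow and integer optimal node prices in $N\log^{O(1)}(NV)$ expected time.
- Van den Brand et al. [2023] find an optimal flow deterministically in $N^{1+o(1)}\log^{O(1)}V$ time. The prices then follow from one shortest path computation with negative lengths, which takes deterministic $N\log^{O(1)}(NV)$ time (Li [2025]).

**Theorem 2.** *Suppose that the cost values are integers of magnitude at most C. The scaling algorithm solves (1) with O(m log U) evaluations on every run. It solves O(log(mUC)) linear minimum cost flow problems, each with O(m log U) arcs. Its running time is $m\log^{O(1)}(mUC)$ in expectation, or $m^{1+o(1)}\log^{O(1)}(UC)$ deterministically.*

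**Proof.** Lemmas 8 and 10 bound the evaluations. They also bound the number of breakpoints in (6), and hence the number of arcs in each flow problem.

After T rounds, $\delta=(4/3)^T/(mC)$. By Lemma 8, some T = O(log(mUC)) ensures that $f(x)<f(w^*)+1$. On the box ⌊x⌋ ≤ w ≤ ⌈x⌉, the objective is linear. Property 1 gives an integer point of L in this box with value at most f(x). Its value is an integer, so it is optimal.

We next bound the sizes of the numbers. If an odd multiple p of a scale y < U has been evaluated, then p lies within 4y of $X_{2y}$. So p ± y have been evaluated too. It follows that the gaps between consecutive evaluated points are powers of two, and all slopes of G are multiples of 1/U.

By induction and Property 1, after k rounds the coordinates of x and the breakpoints in (6) are multiples of $4^{-k}$. The slopes in (6) have a common denominator $O(3^kmCU)$. After clearing denominators, each flow problem has data of O(log(mUC)) bits.

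Each ledger has O(T) pieces. By Lemma 1, the remaining work is $\log^{O(1)}(mUC)$ per arc and round. The flow algorithms quoted above now give the stated times. ♦

## 6. A LOWER BOUND FOR EVERY NETWORK

We first consider the minimization of a sum of d convex functions of one variable on $[0,5^h]$. We hide each of the h digits of the minimizer in a randomly chosen function. A digit can be seen only at points that agree with all higher digits.

Put Λ = 12d. We define *blocks*, their *tilts*, and a piecewise linear base function that vanishes at 0. The interval $[0,5^h]$ is the block of level h, and its tilt is 0.

A block of level k ≥ 1 with tilt τ is divided into five equal parts. On the first, third and fifth parts, the base function has slopes

$$\tau-\Lambda^{k+1}/2,\qquad\tau,\qquad\tau+\Lambda^{k+1}/2.$$

The second and fourth parts are blocks of level k − 1, with tilts $\tau-\Lambda^k$ and $\tau+\Lambda^k$. On a block of level 0, the slope equals the tilt. Distinct blocks of the same level are disjoint closed intervals.

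Choose signs $z_1,\dots,z_h$ and indices $e_1,\dots,e_h\in\{1,\dots,d\}$ independently and uniformly. The signs select nested blocks $V_h\supset\dots\supset V_0$. The block $V_{k-1}$ is the second part of $V_k$ if $z_k=-1$, and the fourth part if $z_k=1$.

Start with d copies of the base function. For each k ≥ 1, add to function $e_k$ a continuous perturbation that vanishes outside $V_k$. Its slope is $-dz_k\Lambda^k$ on the middle three parts of $V_k$ and $\tfrac32dz_k\Lambda^k$ on the outer two parts. The resulting values at integers are integers of O(h log(d + 1)) bits.

**Lemma 11.** *All d functions are convex, and their sum is minimized exactly on $V_0$.*

**Proof.** Every interior breakpoint is one of the four division points of a block of some level k.

At the two outer division points, the base slope increases by at least $\Lambda^{k+1}/2-3\Lambda^k/2>4d\Lambda^k$. The perturbations change this increase by at most $\tfrac52d\Lambda^k+\tfrac32d\Lambda^{k-1}$.

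At the two inner division points, the base slope increases by at least $\Lambda^k/2=6d\Lambda^{k-1}$. The perturbations change this increase by at most $\tfrac32d\Lambda^{k-1}$.

So the slope of every function increases strictly at every division point. On $V_0$, the base slope is $\sum_kz_k\Lambda^k$, and the perturbations cancel d times this amount. The sum of the functions therefore has slope zero exactly on $V_0$. ♦

**Lemma 12.** *A deterministic algorithm that makes at most q evaluations finds a minimizer with probability at most $(3/4)^he^{4q/d}$.*

**Proof.** We may take q to be an integer. Say that an evaluation *touches* level k if it asks for function $e_k$ at a point of $V_k$. Call it a *record* if it touches a level lower than all levels touched before.

We describe an input as follows. For each record, give its position in the sequence of evaluations, the lowest level k that it touches, and the sign $z_k$. For every level not named in this way, give the index $e_k$.

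This description lets us replay the algorithm. At a record of level k, the function queried reveals $e_k$. The point queried reveals $V_k$, and hence all higher signs. All perturbations of levels k and higher are then known, and they determine every answer until the next record.

If the output is a minimizer, it reveals all the signs, by Lemma 11. So an input on which the algorithm succeeds is determined by its description.

The levels of successive records decrease. There are therefore at most $\binom qj\binom hj2^jd^{h-j}$ descriptions with j records. Since there are $(2d)^h$ inputs, the probability of success is at most

$$2^{-h}\sum_j\binom hj2^{-j}\frac{(4q/d)^j}{j!}\le(3/4)^he^{4q/d}.\qquad♦$$

**Theorem 3.** *Fix any loopless network (P, Q) and any U ≥ 2. Suppose that an algorithm solves every instance of (1) on this network, with ranges of length at most U, with probability at least 2/3. Then it makes Ω(m log U) expected evaluations on some instance whose values are integers of O(log m log U) bits.*

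**Proof.** Declare some nodes *free* and fix the others at zero. For a free node i, let $d_i$ be one plus the number of arcs joining it to fixed nodes. If each node is free independently with probability 1/2, the expected value of $\sum_id_i$ is m/2. Fix a choice with $\sum_id_i\ge m/2$.

Suppose first that U ≥ 125, and put $h=\lfloor\log_5U\rfloor\ge3$. Give each free node i the range $[0,5^h]$ and an independent copy of the construction with $d=d_i$. Use one function as its node cost, and one for each arc joining it to a fixed node.

On such an arc, the constraint in (1b) reads $w\ge\pm\mu_i$. Give w the same range as $\pm\mu_i$, and write the assigned function in terms of w. Add a fixed linear term large enough to make it increasing, and subtract the corresponding term from the node cost. The constraint is then tight at every optimum, and the linear terms cancel. Give every other arc zero cost and $l_{ij}=u_{ij}=U$.

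Solving (1) now solves all the one-variable problems. Fix the algorithm's random choices and the inputs at all free nodes except i. By Lemma 12, the probability that it solves the problem at i with at most $d_ih/100$ evaluations there is at most $(0.75e^{0.04})^h<1/2$. The same bound holds after averaging over what we fixed.

The algorithm therefore makes more than $d_ih/100$ evaluations at i with probability at least 1/6. Summing expectations over i gives Ω(mh).

If U < 125, use the range [0, 1]. At each free node, let one random function be $\pm\mu_i$ with a random sign, and let the others be zero. With at most $d_i/6$ evaluations, the probability of success at i is at most 7/12. The same argument gives Ω(m). ♦

## 7. APPLICATIONS

**Application 1. Scheduling with a Few Expensive Costs**

Ahuja, Hochbaum and Orlin [2003] formulate dial-a-ride scheduling and time-cost tradeoff problems as instances of (1). Suppose that only k of the costs require an oracle, and that the others are given explicitly with O(1) linear pieces. Then O(k log U) evaluations suffice in Theorems 1 and 2.

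To see this, give each explicit arc G = F, no window, no penalty R and no charges. Its terms in Lemma 3 and in (5) are nonnegative. It satisfies (7) with g = R = χ = 0, by convexity. Only k ledgers then enter the bounds.

**Application 2. Integer Flows with Convex Costs**

Let L be the affine space of flows that meet given integer supplies, and let each of the m arc flows have a range of length at most U. The linearized problem is again a minimum cost flow problem. Equation (2) and Property 1 hold with ξ a vector of potential differences. In Lemma 3, a violated cut replaces the negative cycle. Nothing else in the proofs refers to the network, so Theorems 1 and 2 hold for this problem under the same assumptions.

**Application 3. Totally Unimodular Constraints**

Consider the minimization of a real-valued separable convex function of m integer variables, with ranges of length at most U, subject to Nw = v. Let N be totally unimodular and v integer, as in Hochbaum and Shanthikumar [1990].

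Take L = {w : Nw = v}, with ξ in the row space of N. Linear programming duality and total unimodularity give Property 1, with a linear program in place of the flow computation. Farkas' lemma gives the vector s in Lemma 3. The window algorithm therefore finds an exact optimum with O(m log U) evaluations and O(m log U) linear programs.
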